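# Optimal RKHS regression under covariate shift with adaptively collected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Pathak and Wainwright showed that kernel ridge regression (KRR) is nearly minimax optimal under covariate shift when the source sample is i.i.d. and the likelihood ratio is at most $B$. We remove the i.i.d. assumption: each covariate may be drawn from an unknown distribution that depends arbitrarily on all earlier covariates and responses. We construct an estimator that satisfies their bound in this model, up to a universal constant. It uses no target data and no knowledge of $B$, the eigenvalues or the norm of the regression function. For standard kernel classes it keeps the same rates when only the time average of the source distributions covers the target. KRR does not extend in this way. On a problem where our error is of order $B\log n/n$, every choice of ridge parameter incurs error of order at least $B/\sqrt n$. Given unlabeled target points, we also learn weights for KRR in polynomial time. For adaptive data with unknown likelihood ratios, this method removes the logarithm from the bound for bounded ratios, and reduces $\log^3 n$ to $\log n$ for ratios with a bounded second moment.

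## 1 Introduction

Training data are often gathered by a procedure that reacts to what it has already seen. A bandit algorithm favors actions that have paid off, and an active learner queries points where its fit is poor. Such feedback causes covariate shift, because the sampled (source) covariates differ from the (target) population on which predictions are needed. It also makes later covariates depend on earlier noise.

Without feedback, covariate shift over a reproducing kernel Hilbert space (RKHS) $\mathcal H$ is well understood. Suppose that the data are i.i.d., the likelihood ratio is at most $B$, the kernel is bounded by $\kappa^2$, and the noise is $\sigma$-sub-Gaussian. The main upper bound of Ma, Pathak and Wainwright [16, Theorem 1] states that for $\lambda\ge10\kappa^2/n$, KRR satisfies
$$
\|\hat f_\lambda-f^\star\|_Q^2\le 4\lambda B\|f^\star\|_{\mathcal H}^2+80\sigma^2B\frac{\log n}{n}\sum_j\frac{\mu_j}{\mu_j+\lambda B}\tag{1}
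$$
with probability at least $1-28(\kappa^2/\lambda)e^{-n\lambda/(16\kappa^2)}-n^{-10}$. Here the $\mu_j$ are the kernel eigenvalues under the target $Q$. The source may be far more complex than the target, and its complexity plays no role in (1).

The proof of (1) conditions on all covariates and then uses independence of the noise. Feedback invalidates this step, which raises two questions. Does KRR remain optimal? If not, can another estimator attain (1) without knowing how the data were collected?

### 1.1 Contributions and overview

Our main result, Theorem 1, attains (1), up to a constant and with at least the same probability, for every adaptive sampling rule whose conditional likelihood ratios are bounded by $B$. It also gives a bound for arbitrary sampling rules, which depends only on how well their time average covers $Q$. The key step is Theorem 2: under any adaptive design, one estimator is accurate on every subset of the sample, at a level set by the complexity of that subset alone.

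Proposition 1 shows that the logarithm in Theorem 1 cannot be removed. Theorem 3 shows that KRR, and every other spectral shrinkage method, is polynomially sub-optimal after a single round of feedback.

The estimator of Theorem 1 is not computationally efficient. Theorem 4 gives an efficient one when unlabeled target points are available. It also extends the second upper bound of [16], on $\chi^2$-bounded shifts, to adaptive data with unknown likelihood ratios.

### 1.2 Related work

The results of [16] have been extended to misspecified models [10], convex losses [9], spectral algorithms [8] and estimated ratios [15]. Wang [21] adapts to an unknown shift using unlabeled target data. Pathak, Wainwright and Xiao [19] characterize the minimax risk for a given random design. This literature contains logarithm-free rates for i.i.d. data, but it does not allow covariates to depend on earlier responses.

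For adaptive designs, self-normalized bounds [1] involve the log-determinant of the *entire* source design. Lattimore [12] and Khamaru et al. [11] show that this dimension dependence is unavoidable in general, even for one coordinate. This is why our proofs use domination of measures, whereas (1) needs only domination of covariances. Lin et al. [13] avoid the ambient dimension when all but a few coordinates are i.i.d.

Closest to our setting, Bibaut et al. [4] obtain fast rates for importance-weighted least squares on adaptive data. They require known sampling probabilities, bounded responses and a bracketing entropy condition. We require none of these. Online weights that preserve a martingale structure appear in Deshpande et al. [7].

Several of our tools are borrowed. Minimizing a norm subject to residual tests goes back to Nemirovski [18] and underlies the Dantzig selector [5]. We calibrate the tests by description length [2] and index them by subsamples, as in sample compression [14]. The subsamples are found by online residual sampling, as in [3], and by determinantal sampling, as in [6]. The matrix potential is that of Tropp [20] and Minsker [17], and its greedy minimization follows Wigderson and Xiao [22].

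**Notation.** Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The letter $c$ denotes a universal constant and $c_\alpha$ a constant depending only on $\alpha$; both may change between occurrences. In operator expressions, a scalar stands for that multiple of the identity.

## 2 Background and problem formulation

### 2.1 Nonparametric regression with an adaptive source

Let $\mathcal X$ be a standard Borel space. Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable kernel $\mathscr K$, where $\mathscr K(x,x)\le\kappa^2$. We observe
$$
y_i=f^\star(x_i)+w_i,\qquad i\in[n],
$$
where $f^\star\in\mathcal H$ and $(x_i,y_i)$ is adapted to a filtration $(\mathcal F_i)_{i\ge0}$. The noise satisfies
$$
\mathbb E[e^{uw_i}\mid\mathcal F_{i-1},x_i]\le e^{\sigma^2u^2/2}\qquad\text{for all }u\in\mathbb R,
$$
for some $\sigma>0$. The conditional law $P_i$ of $x_i$ given $\mathcal F_{i-1}$ is random and unknown. The loss is $\|f-f^\star\|_Q^2=\int(f-f^\star)^2dQ$, for a fixed target $Q$. We write $R=\|f^\star\|_{\mathcal H}$, $k_x=\mathscr K(x,\cdot)$ and $k_i=k_{x_i}$.

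### 2.2 Conditions on the likelihood ratios

**$B$-bounded sources.** Almost surely, $\rho_i=dQ/dP_i$ exists and is at most $B$ for every $i$. For example, the collector may sample from $Q$ with probability $1/B$ and act arbitrarily otherwise, without recording which rounds were which. When $P_i\equiv P$, this is the condition behind (1).

**Sources that are $B$-bounded on average.** Let $\bar P=\frac1n\sum_iP_i$, and define the uncovered mass
$$
\varepsilon_B=(Q-B\bar P)_+(\mathcal X).
$$
The source is $B$-bounded on average if $\varepsilon_B=0$ almost surely. No individual $P_i$ need then dominate $Q$.

**$\chi^2$-bounded sources.** Almost surely, $\rho_i$ exists and $\int\rho_i^2\,dP_i\le V^2$ for every $i$.

### 2.3 Kernels and effective dimensions

Let $\Sigma=\int k_x\otimes k_x\,dQ$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Then $\|f\|_Q^2=\langle f,\Sigma f\rangle$ and $\operatorname{tr}\Sigma\le\kappa^2$. Define
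$$
N(t)=\sum_j\frac{\mu_j}{\mu_j+t},\qquad
\bar N(t)=\inf_{u>0}\frac{\sum_j\log(1+u\mu_j/t)+10\log n}{\log(1+u)}.
$$
Since $\log(1+uv)\ge\min\{1,v\}\log(1+u)$, we have $N\le\bar N$. If $\Sigma$ has rank $D$, letting $u\to\infty$ gives $\bar N(t)\le D$. If $\mu_j\le j^{-2\alpha}$ with $\alpha>1/2$, taking $u=1$ and comparing with an integral gives
$$
N(t)\le c_\alpha t^{-1/(2\alpha)},\qquad \bar N(t)\le c_\alpha t^{-1/(2\alpha)}+15\log n.\tag{2}
$$

## 3 Analysis for bounded likelihood ratios

We first define the estimator and state its guarantees. We then turn to lower bounds, and finally to KRR.

### 3.1 A residual-constrained estimator is near-optimal

The estimator is defined by a family of tests. Each test guesses the error of a candidate function from a few sample points. It then correlates this guess with the residuals, but only where the guess exceeds its own uncertainty.

For $T\subseteq[n]$, let
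$$
E_i(T)=\operatorname{span}\{k_j:j\in T,\ j\le i\},\qquad d_i(T)=\operatorname{dist}(k_i,E_i(T)).
$$
For $j\in T$, let $e_j$ be the normalized component of $k_j$ orthogonal to $E_{j-1}(T)$, or zero if that component vanishes.

A *test* is a triple $\pi=(T,z,r)$ with $z\in\mathbb Z^T$ and $r\in[n]$. Put $b_r^2=\sigma^2\log(2n)/(r\kappa^2)$, and define
$$
g_i=\frac{\sigma}{\kappa\sqrt n}\sum_{j\in T,\,j\le i}z_je_j(x_i),\qquad
\theta_i=b_rd_i(T)+\sigma\sqrt{\frac{|T|}n},\qquad
h_i^\pi=\operatorname{sign}(g_i)(|g_i|-\theta_i)_+.
$$
For fixed $\pi$, the number $h_i^\pi$ depends only on $x_1,\dots,x_i$. The length of the test is
$$
L(\pi)=2|T|\log(2n)+\|z\|_2^2/n+\log(4n^{11}).
$$
Let $\hat f$ be the element of smallest $\mathcal H$-norm in the closed convex set
$$
\mathcal C=\Big\{f\in\mathcal H:\ \Big|\sum_ih_i^\pi\big(y_i-f(x_i)\big)\Big|\le\frac14\sum_i(h_i^\pi)^2+2\sigma^2L(\pi)\ \text{ for all }\pi\Big\},\tag{3}
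$$
with $\hat f=0$ if $\mathcal C$ is empty. There are countably many constraints, so $\hat f$ is measurable, as a limit of solutions of finite subsystems. It depends only on the source data, the kernel, $\kappa$ and $\sigma$.

**Theorem 1.** *Fix any target $Q$, any $B\ge1$ and any $\lambda\ge10\kappa^2/n$.*

*(a) If the source is $B$-bounded, then with probability at least $1-3ne^{-n\lambda/\kappa^2}-n^{-10}$,*
$$
\|\hat f-f^\star\|_Q^2\le c\Big\{\lambda BR^2+\sigma^2B\frac{\log n}{n}N(\lambda B)\Big\}.
$$

*(b) For an arbitrary source, with probability at least $1-2ne^{-n\lambda/\kappa^2}-2n^{-10}$,*
$$
\|\hat f-f^\star\|_Q^2\le c\Big\{\lambda BR^2+\sigma^2B\frac{\log n}{n}\bar N(\lambda B)\Big\}+\kappa^2R^2\varepsilon_B.
$$

The proof is in Section 5.1.

Part (a) is the bound (1), over the same range of $\lambda$. Its failure probability is no larger, because $3se^{-s}\le28e^{-s/16}$ for $s=n\lambda/\kappa^2$. Since $\hat f$ depends on neither $\lambda$ nor $B$, both may be optimized in the analysis.

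**Corollary 1.** *Let the source be $B$-bounded on average, let $R\le1$ and $\sigma\ge\kappa$, and put $v=\sigma^2B\log n/n$. Each of the following holds with probability at least $1-3n^{-10}$.*

*(a) If $\Sigma$ has rank $D\ge1$, then $\|\hat f-f^\star\|_Q^2\le cDv$.*

*(b) If $\mu_j\le j^{-2\alpha}$ with $\alpha>1/2$, and $v\le(\log n)^{-2\alpha-1}$, then $\|\hat f-f^\star\|_Q^2\le c_\alpha v^{2\alpha/(2\alpha+1)}$.*

*Proof.* Apply Theorem 1(b), with $\lambda B=20v$ in the first case and $\lambda B=20v+v^{2\alpha/(2\alpha+1)}$ in the second. In both, $n\lambda/\kappa^2\ge20\log n$. For the second, use (2) and $v\log n\le v^{2\alpha/(2\alpha+1)}$. ∎

Theorem 1 rests on an inequality that involves no target. For $a\in[0,1]^n$, define
$$
G_a=\sum_ia_i\,k_i\otimes k_i,\qquad
\Gamma_\gamma(a)=\min_{U\subseteq[n]}\Big\{|U|+\frac1\gamma\sum_ia_id_i(U)^2\Big\}.
$$

**Theorem 2.** *For an arbitrary source, the following holds with probability at least $1-n^{-10}$. We have $\|\hat f-f^\star\|_{\mathcal H}\le R$, and simultaneously for all $a\in[0,1]^n$ and $\gamma\ge\kappa^2$,*
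$$
\sum_ia_i\big(\hat f(x_i)-f^\star(x_i)\big)^2\le c\big\{\gamma R^2+\sigma^2(1+\Gamma_\gamma(a))\log n\big\}.
$$

The proof is in Section 5.2.

Lemma 2 below gives $\Gamma_\gamma(a)\le3\log\det(I+G_a/\gamma)$. Thus, up to a factor $\log n$, every subset of the sample obeys a self-normalized bound with its own log-determinant, even if the subset is chosen after seeing all the data.

### 3.2 Lower bounds

Our model contains the i.i.d. one, so the lower bound of [16, Theorem 2] applies. For large $n/(\sigma^2B)$, it gives a worst-case minimax risk over the unit ball of order at least $\sigma^2BD/n$ for rank $D$, and $(\sigma^2B/n)^{2\alpha/(2\alpha+1)}$ for $\mu_j=j^{-2\alpha}$. Corollary 1 is therefore optimal up to its logarithm.

For a single estimator that serves all $Q$ and $\lambda$, the logarithm is needed even at constant confidence.

**Proposition 1.** *Let $\sigma=\kappa=1$ and fix $c_1>0$. Let $f_n$ be estimators that depend only on the source data and the kernel. Suppose that for every $B$, every i.i.d. $B$-bounded problem and every $\lambda\ge n^{-3/4}$,*
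$$
\mathbb P\big\{\|f_n-f^\star\|_Q^2\le c_1\lambda BR^2+\ell_nBN(\lambda B)/n\big\}\ge3/4.
$$
*Then $\liminf_n\ell_n/\log n\ge1/4$.*

The proof is in Appendix A.

### 3.3 Kernel ridge regression is sub-optimal

Let $G=\sum_ik_i\otimes k_i$, with pseudoinverse $G^+$. A *spectral shrinkage estimate* has the form
$$
\hat f_\psi=\psi(G)G^+\sum_iy_ik_i,\qquad\psi:[0,\infty)\to[0,1].
$$
Examples are KRR, norm-constrained least squares, principal component regression and early-stopped gradient flow.

**Theorem 3.** *Let $\sigma=\kappa=R=1$. For all sufficiently large $n$ and all $B\in[2,\sqrt n]$, there is a problem with a $B$-bounded source and $\operatorname{rank}\Sigma=1$ such that*
$$
\mathbb P\Big\{\inf_\psi\|\hat f_\psi-f^\star\|_Q^2\ge\frac{B}{64\sqrt n}\Big\}\ge0.99.
$$

The proof is in Appendix B.

The infimum is inside the probability, so no tuning rule helps. At $B=\sqrt n$ all these methods are inconsistent, while $\hat f$ has error $O(\log n/\sqrt n)$.

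## 4 Unbounded likelihood ratios and learned weights

Suppose now that we have unlabeled target points. We choose weights sequentially so that the weighted source covariance dominates the target covariance at a small cost in variance.

Fix an integer $\tau\ge1$ and a level $t$ with
$$
10\kappa^2\tau\log n/n\le t\le\kappa^2,\tag{4}
$$
and put $s=nt/(\tau\kappa^2)$. Let $S$ be the average of $k_x\otimes k_x$ over $\lceil n/\tau\rceil$ i.i.d. draws from $Q$, independent of $\mathcal F_n$. Define
$$
\Phi(Y)=\operatorname{tr}(e^Y-I-Y),\qquad\hat\Lambda(x)=\langle k_x,(S+t)^{-1}k_x\rangle.
$$
Starting from $Y_0=0$, let
$$
Y_i(a)=Y_{i-1}+\frac{S/8-a\,k_i\otimes k_i}{\tau\kappa^2},\qquad
a_i=\operatorname*{arg\,min}_{a\in\{0,\dots,\tau\}}\big\{e^{-is/n}\Phi(Y_i(a))+a^2\hat\Lambda(x_i)\big\},\tag{5}
$$
with ties broken downward, and set $Y_i=Y_i(a_i)$. The estimate is
$$
\tilde f=\operatorname*{arg\,min}_{f\in\mathcal H}\Big\{\frac1n\sum_ia_i(f(x_i)-y_i)^2+t\|f\|_{\mathcal H}^2\Big\}.
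$$
Finding the weights takes $O(n^2)$ eigenvalue computations in dimension at most $2n$.

Let $\Lambda(x)=\langle k_x,(\Sigma+t)^{-1}k_x\rangle$, so that $\int\Lambda\,dQ=N(t)$. Let $N_\infty(t)$ be the $Q$-essential supremum of $\Lambda$.

**Theorem 4.** *Assume (4) and one of the following.*

*(a) The source is $B$-bounded and $\tau\ge B$. Put $W=BN(t)$.*

*(b) The source is $\chi^2$-bounded and $\tau\ge V^2N_\infty(t)$. Put $W=V^2N_\infty(t)$.*

*Then*
$$
\mathbb E\|\tilde f-f^\star\|_Q^2\le c\big\{tR^2+\sigma^2(1+W)/n\big\}.
$$

The proof is in Section 5.3.

Take $R\le1$ and $\mu_j\le j^{-2\alpha}$. Whenever $\tau=\lceil B\rceil$ and $t=(\sigma^2B/n)^{2\alpha/(2\alpha+1)}\le1$ satisfy (4), part (a) gives risk at most $c_\alpha t$. In this range, adaptive sampling changes the minimax risk by at most a constant factor.

**Corollary 2.** *Let the source be $\chi^2$-bounded, let $R\le1$, and let the $L^2(Q)$-normalized kernel eigenfunctions satisfy $|\phi_j|\le1$. Suppose that $v=V^2(\sigma^2+\kappa^2\log n)/n\le1$. Set $t=20Dv$ if $\Sigma$ has rank $D\ge1$. Set $t=C_\alpha v^{2\alpha/(2\alpha+1)}$, with $C_\alpha$ large enough, if $\mu_j\le j^{-2\alpha}$. If $t\le\kappa^2$, then for a suitable $\tau$ the risk of $\tilde f$ is at most $ct$ or $c_\alpha t$, respectively.*

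*Proof.* For $Q$-almost every $x$, we have $\Lambda(x)=\sum_j\mu_j\phi_j(x)^2/(\mu_j+t)\le N(t)$. Take $\tau=\lceil V^2D\rceil$ or $\tau=\lceil c_\alpha V^2t^{-1/(2\alpha)}\rceil$, with $c_\alpha$ from (2). Then (4) holds and Theorem 4(b) applies. ∎

For comparison, [16, Corollary 2] obtains these rates with $v=\sigma^2V^2\log^3n/n$ when $\sigma\ge\kappa$, for i.i.d. data with a known likelihood ratio.

## 5 Proofs

We use two matrix concentration results, Lemmas 3 and 4, which are stated and proved in Appendix C.

### 5.1 Proof of Theorem 1

The first lemma finds, within the source data, a weighted subsample that behaves like $m$ draws from $Q$. Its weights are unknown to the estimator, but Theorem 2 covers all weights at once.

**Lemma 1.** *Fix an interval $J\subseteq[n]$, $m>0$ and $\gamma\ge2\kappa^2$. Put $\varepsilon=(Q-\frac1m\sum_{i\in J}P_i)_+(\mathcal X)$. There is a random $a\in[0,1]^n$, supported on $J$, such that:*

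1. *with probability at least $1-2|J|e^{-\gamma/\kappa^2}$, we have $m\Sigma\preceq2G_a+2\gamma+m\kappa^2\varepsilon$;*
2. *with probability at least $1-e^{-\gamma/\kappa^2}$, we have $\operatorname{tr}\big(G_a(m\Sigma+\gamma)^{-1}\big)\le2N(\gamma/m)+1$;*
3. *for every $u>0$, we have $\mathbb E\det(I+uG_a)\le\det(I+um\Sigma)$.*

The second lemma is deterministic.

**Lemma 2.** *Let $a,a'\in[0,1]^n$ and $\gamma>0$.*

1. *For every $u>0$, we have $\Gamma_\gamma(a)\le2\log\det(I+uG_a/\gamma)/\log(1+u)$.*
2. *If every index in the support of $a'$ precedes every index in the support of $a$, then $\Gamma_\gamma(a)\le\operatorname{tr}\big((G_a+G_{a'})(G_{a'}+\gamma)^{-1}\big)$.*

Given these lemmas, put $\Delta=\hat f-f^\star$ and $\gamma=n\lambda$, and work on the event of Theorem 2. If $\lambda B\ge\mu_1$, then $\|\Delta\|_Q^2\le\lambda BR^2$ and both claims hold. We may therefore assume $\lambda B<\mu_1$, so that $\bar N(\lambda B)\ge N(\lambda B)\ge1/2$.

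*Part (a).* Let $m=n/(3B)$. Apply Lemma 1 to the first $\lfloor n/2\rfloor$ indices and to the remaining ones, obtaining $a'$ and $a$. Each interval has at least $n/3$ elements, so $\varepsilon=0$ for both. Conclusions 1 and 2 hold for both intervals with probability at least $1-3ne^{-\gamma/\kappa^2}$.

On this event $m\Sigma+\gamma\preceq3(G_{a'}+\gamma)$, so Lemma 2(2) gives
$$
\Gamma_\gamma(a)\le3\operatorname{tr}\big((G_a+G_{a'})(m\Sigma+\gamma)^{-1}\big)\le12N(3\lambda B)+6\le24N(\lambda B).
$$
Also,
$$
\|\Delta\|_Q^2\le\frac2m\sum_ia_i\Delta(x_i)^2+\frac{2\gamma}mR^2+\kappa^2R^2\varepsilon.\tag{6}
$$
Bounding the sum by Theorem 2 proves (a).

*Part (b).* Apply Lemma 1 with $J=[n]$ and $m=n/B$, so that $\varepsilon=\varepsilon_B$. Fix a nonrandom $u$ that attains the infimum defining $\bar N(\lambda B)$ within a factor of two. By conclusion 3 and Markov's inequality, with probability at least $1-n^{-10}$,
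$$
\log\det(I+uG_a/\gamma)\le\sum_j\log\Big(1+\frac{u\mu_j}{\lambda B}\Big)+10\log n.
$$
Lemma 2(1) then gives $\Gamma_\gamma(a)\le4\bar N(\lambda B)$. Conclusion 1 again gives (6), and Theorem 2 finishes the proof. ∎

#### 5.1.1 Proof of Lemma 1

Let $p_i$ be the $Q$-density of the absolutely continuous part of $P_i$. For $i\in J$, define recursively
$$
q_i=\min\Big\{p_i,\ m-\sum_{j\in J,\,j<i}q_j\Big\},\qquad a_i=\frac{d(q_iQ)}{dP_i}(x_i)\in[0,1].
$$
Since $\mathcal X$ is standard Borel, these densities can be chosen jointly measurable in $\mathcal F_{i-1}$ and $x$. By induction, $\sum_{i\in J}q_i=\min\{m,\sum_{i\in J}p_i\}$. Put
$$
M_i=\mathbb E[a_i\,k_i\otimes k_i\mid\mathcal F_{i-1}]=\int q_i(x)\,k_x\otimes k_x\,dQ.
$$
Since $\int(m-\sum_{i\in J}q_i)\,dQ=m\varepsilon$, we have
$$
0\preceq m\Sigma-\sum_{i\in J}M_i\preceq m\kappa^2\varepsilon.\tag{7}
$$
Conclusion 1 follows from (7) and Lemma 4 with $s=\gamma/\kappa^2$.

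For conclusion 2, let $\zeta_i=(\gamma/\kappa^2)a_i\langle k_i,(m\Sigma+\gamma)^{-1}k_i\rangle\in[0,1]$, with conditional mean $\bar\zeta_i$. By (7), $\sum_i\bar\zeta_i\le(\gamma/\kappa^2)N(\gamma/m)$. Since $e^\zeta\le1+2\zeta$ on $[0,1]$, we have $\mathbb E\exp\sum_i(\zeta_i-2\bar\zeta_i)\le1$. Markov's inequality gives the claim.

For conclusion 3, define
$$
Z_i=I+um\Sigma+u\sum_{j\in J,\,j\le i}(a_j\,k_j\otimes k_j-M_j).
$$
For $i\in J$, the operator $A=Z_{i-1}-uM_i$ is $\mathcal F_{i-1}$-measurable, and $A\succeq I$ by (7). The rank-one update formula for Fredholm determinants gives
$$
\mathbb E[\det Z_i\mid\mathcal F_{i-1}]=\det(A)\big(1+u\operatorname{tr}(A^{-1}M_i)\big)\le\det(A+uM_i)=\det Z_{i-1},
$$
where we used $1+\operatorname{tr}C\le\det(I+C)$ for $C\succeq0$. Finally, $Z_0=I+um\Sigma$ and $Z_n\succeq I+uG_a$. ∎

#### 5.1.2 Proof of Lemma 2

In each part we exhibit a random $U$ whose expected cost obeys the bound.

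*Part 1.* Put $v_i=\sqrt{a_i/\gamma}\,k_i$ and scan the indices in order. Let $\delta_i$ be the squared distance from $v_i$ to the span of the vectors selected so far. Select $i$ with probability $p_i=\min\{1,\delta_i\}$. The conditional expected cost of index $i$ is $p_i+(1-p_i)\delta_i\le2p_i$. Hence $\Gamma_\gamma(a)\le2\mathbb E|U|$.

Let $H_i=\sum_{j\in U,\,j\le i}p_j^{-1}v_j\otimes v_j$, so that $\mathbb EH_n\preceq G_a/\gamma$. The operator $(I+uH_{i-1})^{-1}$ dominates the projection onto the orthogonal complement of the previously selected vectors. Whenever $i$ is selected, therefore,
$$
\frac{\det(I+uH_i)}{\det(I+uH_{i-1})}=1+\frac u{p_i}\langle v_i,(I+uH_{i-1})^{-1}v_i\rangle\ge1+\frac{u\delta_i}{p_i}\ge1+u.
$$
Thus $|U|\log(1+u)\le\log\det(I+uH_n)$. Take expectations and use concavity and monotonicity of $\log\det$.

*Part 2.* Put $v_j=\sqrt{a'_j/\gamma}\,k_j$ and $H=G_{a'}/\gamma$. Let $F(U)$ be the Gram determinant of $(v_j)_{j\in U}$, with $F(\emptyset)=1$. Expansion in principal minors gives
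$$
\sum_Uu^{|U|}F(U)=\det(I+uH).
$$
Draw $U$ with probability proportional to $F(U)$. Differentiating at $u=1$ gives $\mathbb E|U|=\operatorname{tr}(H(I+H)^{-1})$.

Adjoining a vector $v$ multiplies $F(U)$ by the squared distance from $v$ to $\operatorname{span}(v_j)_{j\in U}$. The same expansion, with $v$ adjoined, yields
$$
1+\mathbb E\operatorname{dist}^2\big(v,\operatorname{span}(v_j)_{j\in U}\big)=\frac{\det(I+H+v\otimes v)}{\det(I+H)}=1+\langle v,(I+H)^{-1}v\rangle.
$$
Almost surely $U$ lies in the support of $a'$, so this span equals $E_i(U)$ whenever $a_i>0$. Summing over $v=\sqrt{a_i/\gamma}\,k_i$ and adding $\mathbb E|U|$ proves the claim. ∎

### 5.2 Proof of Theorem 2

We show that $f^\star$ passes every test, and then construct a short test that tracks $\hat f-f^\star$. Write $\ell=\log(2n)\ge1$.

**Step 1: The truth is feasible.** For fixed $\pi$, successive conditioning shows that, for either sign,
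$$
\mathbb E\exp\Big(\pm\frac1{2\sigma^2}\sum_ih_i^\pi w_i-\frac1{8\sigma^2}\sum_i(h_i^\pi)^2\Big)\le1.
$$
So $f^\star$ fails test $\pi$ with probability at most $2e^{-L(\pi)}$. Since $\sum_{z\in\mathbb Z}e^{-z^2/n}\le3\sqrt n$,
$$
\sum_\pi2e^{-L(\pi)}\le\frac{2n}{4n^{11}}\Big(1+\frac{3\sqrt n}{4n^2}\Big)^n\le n^{-10}.
$$
From now on assume $f^\star\in\mathcal C$. The rest of the proof is deterministic.

Put $\Delta=\hat f-f^\star$. Since $\hat f$ is the projection of zero onto $\mathcal C$, we have $\langle\hat f,f^\star-\hat f\rangle\ge0$, and hence $\|\Delta\|_{\mathcal H}\le R$. Subtracting the constraints (3) for $\hat f$ and $f^\star$ gives
$$
\sum_ih_i^\pi\Delta(x_i)\le\frac12\sum_i(h_i^\pi)^2+4\sigma^2L(\pi)\qquad\text{for every }\pi.\tag{8}
$$

**Step 2: Compressing the error.** Fix $a$ and $\gamma$. The claim is immediate if $\gamma\ge n\kappa^2$, because $|\Delta(x_i)|\le\kappa R$. Otherwise take $r=\lfloor\gamma/\kappa^2\rfloor\in[n]$, so that
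$$
\sigma^2\ell/\gamma\le b_r^2\le2\sigma^2\ell/\gamma.
$$
Let $U$ attain $\Gamma_\gamma(a)$. We build $T\supseteq U$ in increasing order, writing $\Pi_i$ for the projection onto $E_i(T)$. Include $i$ if $i\in U$, or if
$$
|\Delta(x_i)-(\Pi_{i-1}\Delta)(x_i)|>b_r\|(I-\Pi_{i-1})k_i\|_{\mathcal H}.\tag{9}
$$
When (9) holds, its left side equals $|\langle\Delta,e_i\rangle|\,\|(I-\Pi_{i-1})k_i\|_{\mathcal H}$, so $|\langle\Delta,e_i\rangle|>b_r$. Bessel's inequality then gives
$$
|T|\le|U|+R^2/b_r^2\le|U|+\gamma R^2/(\sigma^2\ell).\tag{10}
$$
Moreover, for *every* $i\in[n]$,
$$
|\Delta(x_i)-(\Pi_i\Delta)(x_i)|\le b_rd_i(T).\tag{11}
$$
Indeed, both sides vanish for $i\in T$, and (9) fails for $i\notin T$.

For $j\in T$, let $z_j$ be $(\kappa\sqrt n/\sigma)\langle\Delta,e_j\rangle$ rounded toward zero. For the test $\pi=(T,z,r)$, orthogonality of the $e_j$ gives
$$
\|z\|_2^2/n\le\kappa^2R^2/\sigma^2,\qquad|(\Pi_i\Delta)(x_i)-g_i|\le\sigma\sqrt{|T|/n}.\tag{12}
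$$

**Step 3: Applying the test.** By (11) and (12), $|\Delta(x_i)-g_i|\le\theta_i$ for all $i$. Soft thresholding therefore ensures
$$
h_i^\pi\Delta(x_i)\ge(h_i^\pi)^2,\qquad|\Delta(x_i)|\le|h_i^\pi|+2\theta_i.
$$
The first inequality holds at all indices, so points outside the support of $a$ cannot cancel the signal. Together with (8), it gives $\sum_i(h_i^\pi)^2\le8\sigma^2L(\pi)$.

The second inequality and $d_i(T)\le d_i(U)$ now give
$$
\begin{aligned}
\sum_ia_i\Delta(x_i)^2&\le24\sigma^2L(\pi)+12b_r^2\sum_ia_id_i(U)^2+12\sigma^2|T|\\
&\le84\gamma R^2+60\sigma^2\ell\,\Gamma_\gamma(a)+24\sigma^2\log(4n^{11}),
\end{aligned}
$$
where the last line uses (10), (12) and $\kappa^2\le\gamma$. ∎

### 5.3 Proof of Theorem 4

Adjoin the unlabeled sample to every $\mathcal F_i$. This changes neither $P_i$ nor the noise condition. By (4), $s\ge10\log n$ and $\tau\le\tau\kappa^2/t\le n$. Since $N(t)\le\kappa^2/t$, we have $W\le n$ in both cases.

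Lemma 4, applied to the unlabeled sample, shows that the $\mathcal F_0$-measurable event
$$
\mathcal A=\{\Sigma\preceq2S+2t,\ \ S\preceq2\Sigma+t\}
$$
has probability at least $1-4n^{-9}$. On this event $\hat\Lambda\le3\Lambda$.

**Step 1: A comparison rule.** Let $\omega_i=\min\{\rho_i,\tau\}$ and $A_i=\int\omega_i(x)\,k_x\otimes k_x\,dP_i$. We claim that
$$
\Sigma\preceq2A_i+t,\qquad\int(\omega_i^2+\omega_i)\Lambda\,dP_i\le2W.\tag{13}
$$
The second bound follows from $\int\rho_i^2\Lambda\,dP_i\le W$ and $N(t)\le W$. In case (a), the first holds because $A_i=\Sigma$. In case (b), use $(\rho-\tau)_+\le\rho^2/(4\tau)$ and $f(x)^2\le\Lambda(x)\langle f,(\Sigma+t)f\rangle$ to obtain
$$
\langle f,(\Sigma-A_i)f\rangle\le\frac{V^2N_\infty(t)}{4\tau}\langle f,(\Sigma+t)f\rangle\le\frac14\langle f,(\Sigma+t)f\rangle.
$$
Rearranging proves (13).

Let $a^\circ$ be an unbiased random rounding of $\omega_i(x_i)$ to an adjacent integer. Given $\mathcal F_{i-1}$ and $x_i$, its second moment is at most $\omega_i(x_i)^2+\omega_i(x_i)$. On $\mathcal A$, therefore,
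$$
\mathbb E[(a^\circ)^2\hat\Lambda(x_i)\mid\mathcal F_{i-1}]\le6W.
$$
Put $C=\big(S/8-(1-e^{-1})A_i\big)/(\tau\kappa^2)$. On $\mathcal A$ we have $S\preceq4A_i+3t$, so $C\preceq s/(2n)$. The trace norm of $C$ is at most $2$. The two parts of Lemma 3 give
$$
\mathbb E[\Phi(Y_i(a^\circ))\mid\mathcal F_{i-1}]\le\Phi(Y_{i-1}+C)+1\le e^{s/n}\big(\Phi(Y_{i-1})+3\big).
$$

**Step 2: The greedy rule.** The objective in (5) is no larger at $a_i$ than at $a^\circ$. Summing over $i$ yields, on $\mathcal A$,
$$
\mathbb E\Big[e^{-s}\Phi(Y_n)+\sum_ia_i^2\hat\Lambda(x_i)\ \Big|\ \mathcal F_0\Big]\le n(3+6W).\tag{14}
$$
An eigenvalue of $Y_n$ above $2s$ forces $\Phi(Y_n)\ge e^{2s}/2$. Hence the event $\mathcal E=\mathcal A\cap\{Y_n\preceq2s\}$ satisfies
$$
\mathbb P(\mathcal E^c)\le4n^{-9}+18n^2e^{-s}\le20n^{-8}.
$$
With $\hat A=\frac1n\sum_ia_i\,k_i\otimes k_i$, we have $Y_n=(s/t)(S/8-\hat A)$. On $\mathcal E$ it follows that
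$$
S+t\preceq17(\hat A+t),\qquad\Sigma\preceq34(\hat A+t).
$$

**Step 3: The risk.** Put $\xi=\frac1n\sum_ia_iw_ik_i$. Then $\tilde f-f^\star=(\hat A+t)^{-1}(\xi-tf^\star)$, so on $\mathcal E$,
$$
\|\tilde f-f^\star\|_Q^2\le c\big\{tR^2+\langle\xi,(S+t)^{-1}\xi\rangle\big\}.
$$
The weight $a_i$ is determined by $\mathcal F_{i-1}$ and $x_i$, and $S$ is $\mathcal F_0$-measurable. Cross terms therefore vanish in expectation, and (14) gives
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\langle\xi,(S+t)^{-1}\xi\rangle\big]\le\sigma^2(3+6W)/n.
$$
On $\mathcal E^c$, use the crude bound
$$
\|\tilde f-f^\star\|_Q\le\kappa R+\kappa\|\xi\|_{\mathcal H}/t\le\kappa R+\sum_i|w_i|.
$$
By Cauchy–Schwarz and $\mathbb Ew_i^4\le c\sigma^4$, this event contributes at most $c(\kappa^2R^2n^{-8}+\sigma^2n^{-2})$ to the risk. This is at most $c(tR^2+\sigma^2/n)$. ∎

## 6 Discussion

The optimal rates for RKHS regression under bounded covariate shift require neither independent data nor knowledge of the sampling rule. The optimality of unweighted KRR, by contrast, is lost once covariates can react to responses.

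Three questions remain open. We do not know whether Theorem 1 can be attained in polynomial time without target data. We also do not know whether $\bar N$ can be replaced by $N$ in Theorem 1(b). Finally, our result for $\chi^2$-bounded sources uses unlabeled target points, and it is unclear whether they are necessary under adaptive sampling.

## A Proof of Proposition 1

We use the standard second-moment argument for sparse detection. Take $B=\lfloor\sqrt n\rfloor$, $\mathcal X=[B]$, the kernel $\mathbf 1\{x=x'\}$, a uniform source $P$ and standard Gaussian noise. Applying the hypothesis with $f^\star=0$ and $Q=P$, and letting $\lambda\to\infty$, gives $\mathbb P_0(f_n=0)\ge3/4$.

Consider the alternatives $f^\star=\theta\mathbf 1_{\{j\}}$, where
$$
\theta^2=\log\Big(1+\frac{B\log B}{2n}\Big)\sim\frac{B\log n}{4n}.
$$
Their likelihood ratios $Z_j$ with respect to $\mathbb P_0$ satisfy $\mathbb E_0Z_jZ_k=1$ for $j\ne k$, and
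$$
\mathbb E_0Z_j^2=\big(1+(e^{\theta^2}-1)/B\big)^n\le\sqrt B.
$$
The uniform mixture of the alternatives thus has $\chi^2$-divergence at most $B^{-1/2}$ from $\mathbb P_0$. For large $n$, some $j$ therefore has $\mathbb P_j(f_n=0)>1/2$.

Apply the hypothesis to this alternative, with $Q$ the point mass at $j$ and $\lambda=n^{-3/4}$. Its event must intersect $\{f_n=0\}$, so
$$
\theta^2\le c_1n^{-1/4}\theta^2+\ell_nB/n.
$$
The claim follows. ∎

## B Proof of Theorem 3

As in the adaptive lower bounds of [11, 12], we query a direction in which noise has already accumulated.

**The instance.** Let $M=\lfloor\sqrt n/2\rfloor$. Use the linear kernel on the unit ball of $\mathbb R^{M+1}$, with standard basis $e_0,\dots,e_M$. Take $f^\star=e_0$ and standard Gaussian noise. Let $Q$ be the point mass at $\eta e_0$, where $\eta^2=MB/n\le1/2$.

In each round, independently with probability $1/B$, set $x_i=\eta e_0$. Otherwise take the next entry of the following list.

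1. The vectors $e_1,\dots,e_M$, each repeated $M$ times.
2. The vector $(e_0+v)/\sqrt2$, repeated $2M$ times. Here $v=\zeta/\|\zeta\|_2$, and $\zeta$ is the sum of $y_ix_i$ over the first stage.
3. Zeros thereafter.

This source is $B$-bounded. We may attach independent noise variables to the list entries in advance. Then $\zeta\sim\mathcal N(0,MI_M)$ in the last $M$ coordinates.

**The analysis.** All limits below are in probability, uniformly over $B\in[2,\sqrt n]$. The first two stages have at most $n/4+\sqrt n$ entries, so they are completed with probability tending to one. Let $n_Q$ count the target rounds. Then $\eta^2n_Q/M\to1$ and $\|\zeta\|_2/M\to1$.

On completion,
$$
G=\eta^2n_Q\,e_0e_0^\top+M\sum_{j\ge1}e_je_j^\top+M(e_0+v)(e_0+v)^\top
$$
and
$$
\sum_iy_ix_i=\big(\eta^2n_Q+O_P(\sqrt M)\big)e_0+\|\zeta\|_2\,v+\big(M+O_P(\sqrt M)\big)(e_0+v).
$$
The plane spanned by $e_0$ and $v$ is $G$-invariant and contains $\sum_iy_ix_i$. On this plane, in the basis $(e_0,v)$,
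$$
\frac GM\to\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\frac1M\sum_iy_ix_i\to\begin{pmatrix}2\\2\end{pmatrix}.
$$
The limiting matrix has distinct eigenvalues. Hence $G$ has a unit eigenvector $u\to(1,1)/\sqrt2$, and
$$
G^+\sum_iy_ix_i=\tfrac{2\sqrt2}3u+o_P(1).
$$
Every $\psi(G)$ is a contraction that multiplies $u$ by a number in $[0,1]$. Therefore $\sup_\psi\langle\hat f_\psi,e_0\rangle\le2/3+o_P(1)$. With probability tending to one this supremum is at most $3/4$, and then
$$
\inf_\psi\|\hat f_\psi-f^\star\|_Q^2\ge\frac{\eta^2}{16}\ge\frac B{64\sqrt n}.
$$
∎

## C Auxiliary lemmas

These are variants of the arguments in [17, 20]. Write $\varphi(y)=e^y-1-y\ge0$, so that $\Phi(Y)=\operatorname{tr}\varphi(Y)$. We use one consequence of Lieb's concavity theorem [20, Corollary 3.3]: for a fixed symmetric matrix $Y$ and a bounded random symmetric matrix $Z$,
$$
\mathbb E\operatorname{tr}e^{Y+Z}\le\operatorname{tr}\exp\big(Y+\log\mathbb Ee^Z\big).\tag{15}
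$$

**Lemma 3.** *Let $Y$ and $C$ be fixed self-adjoint trace-class operators.*

1. *If $X\succeq0$ is random with $\operatorname{tr}X\le1$, and $\theta=\pm1$, then $\mathbb E\Phi(Y+\theta X)\le\Phi\big(Y+(e^\theta-1)\mathbb EX\big)+1$.*
2. *If $C\preceq\beta$ with $\beta\ge0$, then $\Phi(Y+C)\le e^{2\beta}\big(\Phi(Y)+\operatorname{tr}|C|\big)$.*

*Proof.* It suffices to treat matrices. Indeed, finite-dimensional compressions preserve the hypotheses and converge in trace norm, $\Phi$ is continuous in that norm, and bounded convergence applies.

For part 1, convexity gives $e^{\theta X}\preceq I+(e^\theta-1)X$. Hence
$$
\log\mathbb Ee^{\theta X}\preceq\mathbb Ee^{\theta X}-I\preceq(e^\theta-1)\mathbb EX.
$$
Apply (15) and monotonicity of the trace exponential. The linear terms of the two potentials differ by $\varphi(\theta)\operatorname{tr}\mathbb EX\le1$.

For part 2, let $F(u)=\Phi(Y+uC)$, so that $F'(u)=\operatorname{tr}\big((e^{Y+uC}-I)C\big)$. For all real $y$, we have $-1\le e^y-1\le2\varphi(y)+1$. Splitting $C$ into its positive and negative parts gives $F'\le2\beta F+\operatorname{tr}|C|$. Grönwall's inequality completes the proof. ∎

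**Lemma 4.** *Let $(a_i,x_i)_{i\in J}$ be adapted, with $a_i\in[0,1]$. Put*
$$
G=\sum_{i\in J}a_i\,k_i\otimes k_i,\qquad\bar G=\sum_{i\in J}\mathbb E[a_i\,k_i\otimes k_i\mid\mathcal F_{i-1}].
$$
*For $s\ge2$, each of the inequalities $\bar G\preceq2G+2s\kappa^2$ and $G\preceq2\bar G+s\kappa^2$ fails with probability at most $2|J|e^{-s}$.*

*Proof.* For $\theta=\pm1$, let $Y=\big(\theta G-(e^\theta-1)\bar G\big)/\kappa^2$. Applying Lemma 3(1) conditionally to each summand gives $\mathbb E\Phi(Y)\le|J|$. Therefore
$$
\mathbb P(Y\not\preceq s)\le|J|/\varphi(s)\le2|J|e^{-s}.
$$
The two claims follow from $1-e^{-1}\ge1/2$ and $e-1\le2$. ∎
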